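# No Prior Makes Bayesian Tree Selection Independent of Irrelevant Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two phylogenetic trees that agree on the observed taxa define the same model for the data. Zwiernik and Smith showed that routine priors can score such equivalent formulations differently, and argued that the ambiguity cannot be resolved. We prove that no choice of priors resolves it, even approximately, and we determine how small it can be made. Suppose that $m$ of $N$ taxa are observed. As $N\to\infty$, the minimax total variation distance between the predictive distributions of equivalent trees tends to $0$ for $m\le4$, to $1/3$ for $m=5$, to $2/3$ for $m=6$ and to $1$ for $m\ge7$. The unavoidable log Bayes factor between equivalent trees has order $\log N$ for typical data. For the least favourable data it has order $m\log(N/m)$ when $4\le m\le N/2$, and an explicit hierarchical prior attains this order. The lower bounds assume nothing about the independence, symmetry or smoothness of the priors.

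## 1. Introduction

A Bayes factor compares two models only after each has been given a prior. With hidden variables, one model can be written in many ways, and each formulation receives its own prior. Zwiernik and Smith (2012) observed that model selection may then violate *independence of irrelevant alternatives* (IIA): the preference between two models depends on the class in which they are embedded. Their motivating example is a phylogenetic tree. Adding a taxon, such as an outgroup, subdivides an edge. This leaves the model for the original taxa unchanged but alters its prior.

They studied conjugate and diffuse priors on a chain, and contended that for trees the difficulty has no resolution. Examples of this kind leave open the possibility that the routine priors are at fault. For fully observed Bayesian networks, Heckerman, Geiger and Chickering (1995) constructed priors that give equal scores to equivalent graphs. One might hope to do the same for trees, perhaps by making the edge parameters dependent and adapting them to the topology.

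The same question arises with missing data. Trees that agree on the sequenced taxa have equal maximised likelihoods, and are said to lie on a *terrace* (Sanderson, McMahon and Steel, 2011). Lemmon et al. (2009) found by simulation that missing data interact with the branch length prior. Sanderson et al. (2015) proved that, under independent exponential priors, a taxon with no data is placed on an edge with limiting posterior probability proportional to its length. These results also concern particular priors.

In this paper the priors are arbitrary. Exact IIA is impossible with four taxa, and approximate IIA is possible if and only if there are at most six. With many taxa the failure is complete. Whatever the priors, there are two trees that agree on seven taxa, such that long sequences from those seven favour one tree overwhelmingly, with predictive probability close to one. We match the main lower bounds by constructions, and so obtain the minimax results stated in the abstract.

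Impossibility theorems of Arrow's type are known for methods that aggregate trees (Steel and Velasco, 2014; Bryant, Francis and Steel, 2017). Two other results are closer to our argument. Steel (2012) showed that every sampling consistent distribution on rooted topologies, except the uniform one, carries information about the root. Zucker (2014) proved that the automorphism group of the universal unrooted binary tree is not amenable. Neither result involves edge parameters or data, but we borrow from Zucker the idea of comparing events under different embeddings of one small tree. We also use the random sets of Gravin, Sun and Tang (2023).

Section 2 sets up the problem and presents the smallest example in which approximation fails. Section 3 treats bounds that hold for every finite sample. Section 4 treats typical large samples and contains the main theorems. We close with a short discussion. The longer proofs are in the Appendix.

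## 2. The running example

Let $X$ be a set of $N\ge4$ taxa. Trees are unrooted and binary. For a tree $T$ with leaf set $X$ and for $Y\subseteq X$, let $T|Y$ be the subtree spanned by $Y$, with its vertices of degree two suppressed.

Fix a finite set of at least two states. The *general Markov model* $M_T$ consists of the leaf distributions obtained from a positive root distribution and transition matrices satisfying $0<|\det|<1$. If $p\in M_T$ has one-way margins $p_u$ and two-way tables $p_{uv}$, then

$$d(u,v)=-\log\frac{|\det p_{uv}|}{\sqrt{\prod_i p_u(i)\,p_v(i)}} \tag{1}$$

is the path metric of a unique assignment of positive lengths to the edges of $T$ (Lake, 1994; Steel, 1994). For binary variables, $d(u,v)$ is minus the logarithm of the absolute correlation.

A *system of priors* $\Pi$ assigns a probability measure $\Pi_T$ on $M_T$ to every tree $T$ on $X$. Our lower bounds hold for all systems. Except in Proposition 3.2, the priors we construct are priors on branch lengths for any fixed irreducible, stationary, reversible substitution process. The minimax results therefore also hold within a submodel such as the Jukes–Cantor model.

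Call $(T,T',Y)$ *matched* if $T|Y=T'|Y$ and $m=|Y|\ge3$. The two trees then give the same model for the margin $p_Y$. Write $\Pi_T^Y$ for the law of $p_Y$ under $\Pi_T$. For a sample $\mathbf x=(x_1,\dots,x_n)$ observed on $Y$, put

$$L_T^n(\mathbf x)=\int\prod_{i=1}^n p_Y(x_i)\,\Pi_T(dp),\qquad \mathrm{BF}(\mathbf x)=\frac{L^n_T(\mathbf x)}{L^n_{T'}(\mathbf x)},$$

with $0/0=1$. The Bayes factor of the model $T|Y$ against any rival is multiplied by $\mathrm{BF}(\mathbf x)$ when its embedding changes from $T'$ to $T$. If $\mathrm{BF}(\mathbf x)\ne1$, the preference is reversed for a whole interval of prior odds. Thus IIA requires $\mathrm{BF}\equiv1$. We measure its failure by

$$\Delta_m(\Pi)=\sup \mathrm{TV}(L^n_T,L^n_{T'}),\qquad K_m(\Pi)=\sup \mathrm{BF}(\mathbf x).$$

The suprema run over matched triples with $|Y|=m$, sample sizes and samples, and $\mathrm{TV}\in[0,1]$ is total variation distance.

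An *embedding* $\iota$ of a tree $S$ in a tree $\tau$ is an injection of leaves that identifies $S$ with the tree induced on its image. Each edge of $S$ becomes a path in $\tau$, so edge lengths $d$ on $\tau$ induce edge lengths $d^\iota$ on $S$. The following lemma, proved in Section A.1, reduces the problem to one about a single tree.

**Lemma 2.1.** *Let $\Pi$ be a system of priors and $\tau$ a tree with at most $N$ leaves. There are random positive edge lengths $d$ on $\tau$ such that*

$$\mathbb P(d^\iota\in A)\le \mathbb P(d^{\iota'}\in A)+\Delta_m(\Pi)$$

*for every tree $S$ with $m$ leaves, all embeddings $\iota,\iota'$ of $S$ in $\tau$, and every Borel set $A$. If $K_m(\Pi)<\infty$, then also $\mathbb P(d^\iota\in A)\le K_m(\Pi)\,\mathbb P(d^{\iota'}\in A)$. The embeddings may be random, provided they are independent of $d$.*

We often specify an embedding by a set $V$ of internal vertices of $\tau$ that contains the median of any three of its members. For each $v\in V$, choose one leaf in every component of $\tau-v$ that misses $V$. These $|V|+2$ leaves induce a tree whose internal vertices are exactly $V$.

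**Proposition 2.2.**

*(a) Every system has $\Delta_3(\Pi)>0$.*

*(b) If $N\le6$, then $\inf_\Pi\max_m\Delta_m(\Pi)=0$.*

*(c) If $N\ge7$, then every system has $\max\{\Delta_5(\Pi),\Delta_6(\Pi)\}\ge1/20$.*

*Proof of (a) and (c).* Take $\tau$ to be the quartet $12|34$. The pendant edge of leaf $1$ is strictly longer in the tree induced on $\{1,3,4\}$ than in the tree induced on $\{1,2,3\}$. These two lengths cannot have the same law, which proves (a).

For (c), take the seven-leaf tree whose internal edges are shown in Figure 1.

```
                      o
                   b /
   o------o------o--+
      s       a    c \
                      o
```

*Figure 1. Edge $s$ is followed by edge $a$. The edges $a,b,c$ meet at one vertex. Pendant edges are omitted.*

Put $\Delta=\max\{\Delta_5(\Pi),\Delta_6(\Pi)\}$ and consider

$$\{s\le a\}\ \subseteq\ \{s\le a+b\}\ \supseteq\ \{s+a\le b\}\ \subseteq\ \{a\le b\}.$$

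Each event says, for some embedding of the five-leaf tree, that its first internal edge is no longer than its second. So the four probabilities differ by at most $\Delta$. Outside an event of probability $3\Delta$, all four events hold or all four fail. The same is true with $c$ in place of $b$.

Call one of three numbers *extreme* if it is strictly the smallest or strictly the largest. We have shown that $a$ is extreme among $a,b,c$ with probability at least $1-6\Delta$. Now $a,b,c$ are the internal edges of a six-leaf tree whose automorphisms permute them. Hence $b$ and $c$ are each extreme with probability at least $1-7\Delta$. At most two of three numbers are extreme, so $3-20\Delta\le2$. ∎

Part (b) is proved in Section A.6.

## 3. Finite sample selection

We first ask for a bound on the Bayes factor that holds for every data set. Consider the following system $\Pi^\ast$. Put $\lambda=\log(2N)$ and draw $(a,b)$ from the density proportional to

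$$(b-a)^{-3},\qquad a\le-\lambda,\quad b\ge\lambda. \tag{2}$$

Given $(a,b)$, let the log branch lengths be independent and uniform on $[a,b]$. The density (2) is the bilateral Pareto prior for an unknown range (DeGroot, 1970).

**Theorem 3.1.** *Let $4\le m\le N$ and $k=\lfloor(m-2)/2\rfloor$. Every system of priors satisfies*

$$K_m(\Pi)\ \ge\ \Big(1+\Big\lfloor\frac{N-m}{k}\Big\rfloor\Big)^{k},$$

*whereas $K_m(\Pi^\ast)\le(7N/m)^{4m}$. In particular, for $4\le m\le N/2$,*

$$\tfrac15\,m\log(N/m)\ \le\ \inf_\Pi\log K_m(\Pi)\ \le\ 16\,m\log(N/m).$$

The proof is given in Section A.2.

The lower bound already matters for small trees. With four observed taxa it equals $N-3$, so a single unsequenced outgroup can change a Bayes factor by a factor arbitrarily close to $2$, or more. With $N=3k+2$ and $m=2k+2$ it equals $2^k$.

The upper bound does not depend on $n$. Discrepancies that grow with the sample size, such as those found by Zwiernik and Smith (2012, Section 4), can therefore be avoided. This remains true for priors with densities on the whole general Markov model.

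**Proposition 3.2.** *Suppose that $\Pi_T^Y$ and $\Pi_{T'}^Y$ have the same null sets for every matched triple. Then there is a system $\tilde\Pi$ such that each $\tilde\Pi_T$ has the same null sets as $\Pi_T$, and $K_m(\tilde\Pi)<\infty$ for all $m$.*

The hypothesis holds whenever the priors have positive densities on the Markov parameters. Indeed, a change of root is a diffeomorphism of the positive parameters, and multiplying transition matrices along paths preserves the class of Lebesgue measure. The proof, in Section A.3, averages over embeddings, in the spirit of a suggestion made by Zwiernik and Smith.

## 4. Asymptotic analysis

The data sets behind Theorem 3.1 may be improbable, and one could hope that a good prior confines large Bayes factors to such data. The relevant quantity is $\Delta_m$. For $K\ge1$ we have $L^n_T\le K\min(L^n_T,L^n_{T'})$ on the event $\{\mathrm{BF}\le K\}$, and hence

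$$L^n_T(\mathrm{BF}\le K)\ \le\ K\big(1-\mathrm{TV}(L^n_T,L^n_{T'})\big). \tag{3}$$

The total variation distance in (3) is nondecreasing in $n$.

**Theorem 4.1.** *For each fixed $m\ge3$,*

$$\lim_{N\to\infty}\ \inf_\Pi\ \Delta_m(\Pi)=\begin{cases}0& m\le4,\\ 1/3& m=5,\\ 2/3& m=6,\\ 1& m\ge7.\end{cases}$$

Fix $K\ge1$ and $\varepsilon>0$, and let $N$ be large. By (3), every system has two trees that agree on seven taxa and behave as follows for all large $n$. Under $L^n_T$ the Bayes factor exceeds $K$ with probability at least $1-\varepsilon$. Under $L^n_{T'}$ it is below $1/K$ with probability at least $1-\varepsilon$. Since both occur, adjusting the prior odds of the two trees does not help.

If $m$ is free to vary, we can find the order of the evidence that the unobserved taxa must create.

**Theorem 4.2.**

*(a) There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$, every system has a matched triple with*

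$$L^n_T(\mathrm{BF}>N^c)\ \ge\ 1-N^{-c}\quad\text{for all large } n.$$

*(b) For every $N$ and $\varepsilon>0$ there is a system such that*

$$L^n_T(\mathrm{BF}>4N)\ \le\ \varepsilon\quad\text{for all matched triples and all } n.$$

Both the lower and the upper bounds use the following known result.

**Lemma 4.3** (Gravin, Sun and Tang, 2023, Lemma 2.4). *For every integer $\ell\ge1$ and every $\eta>0$ there are an integer $D$ and random integers $1\le t_1<\dots<t_\ell\le D$ such that the laws of any two subsequences of $(t_1,\dots,t_\ell)$ of equal length are within $\eta$ in total variation.*

Let $B_D$ be the tree of binary words of length at most $D+1$, with an extra leaf joined to the empty word. The key step shows that any edge lengths on $B_D$, viewed at suitable random vertices, either increase along every path away from the empty word or decrease along every such path. It is a randomised analogue for trees of the Ramsey-type fact that a long sequence has a convex or concave subsequence.

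```
                              v6 ---- v7
                             /
 v1 ---- v2 ---- v3 -- v4 - v5
                  \          \
                   z          v6' --- v7'
```

*Figure 2. The random configuration. Each line is a path in $B_D$.*

**Lemma 4.4.** *For every $\varepsilon>0$ there are $D$ and a random configuration of internal vertices of $B_D$, placed as in Figure 2, with the following properties. The vertices $v_1,\dots,v_7$ are increasing prefixes of a random word $\xi$ of length $D+1$. The law of the configuration is invariant under exchanging $(v_6,v_7)$ with $(v_6',v_7')$.*

*Moreover, let $d$ be positive edge lengths, either fixed or independent of the configuration. Then there are events $I$ and $J$ with $\mathbb P(J)\le\frac12\mathbb P(I)+\varepsilon$ such that, with probability at least $1-\varepsilon$, all of the following hold.*

*(i) For $2\le i<j<l\le7$, the difference $d(v_j,v_l)-d(v_i,v_j)$ is positive if $I$ occurs and negative otherwise.*

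*(ii) The difference $d(v_5,v_7)-d(z,v_5)$ is positive if $J$ occurs and negative otherwise.*

*(iii) Statements (i) and (ii) also hold with $v_6',v_7'$ in place of $v_6,v_7$.*

The proof is given in Section A.4. The lemma explains the number seven. The four lengths along $v_3,v_4,v_5,v_6,v_7$ are monotone, whereas those along $v_7',v_6',v_5,v_6,v_7$ are not. Yet both paths are embeddings of the same seven-leaf tree. The edge lengths thus reveal where a root lies, although the model has no root.

The lower bounds of Theorems 4.1 and 4.2 are derived in Section A.5, and the upper bounds in Section A.6. The latter section also shows that the obstruction in total variation disappears once a root is supplied.

**Proposition 4.5.** *Fix $o\in X$ and $\varepsilon>0$. There is a system such that $\mathrm{TV}(L^n_T,L^n_{T'})\le\varepsilon$ for all $n$ and all matched triples with $o\in Y$.*

## 5. Discussion and conclusions

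The dependence of Bayesian tree selection on unobserved taxa survives the removal of conjugacy, parameter modularity and smoothness. The lower bounds use only that $p_Y$ can be learned from data and that it determines an additive tree metric. They also apply to any class of Bayesian networks with hidden variables that contains these tree models.

There is no conflict with sampling consistent priors, such as the coalescent, that are placed jointly on topologies and lengths. Sampling consistency constrains only an average of the measures $\Pi_T^Y$ over the trees $T$ that extend a given tree on $Y$. Our results show that the terms of this average cannot all be close to each other.

The constant $c$ from our proof is extremely small, and the sample size needed in Section 4 depends on the priors. The statements with practical constants are Proposition 2.2(c) and the lower bound of Theorem 3.1. We do not know the best exponent in Theorem 4.2. The priors of Section A.6 spread the branch lengths over an enormous range of scales, and serve only to establish sharpness. The system $\Pi^\ast$ is simple enough to use.

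## Appendix

### A.1. Proof of Lemma 2.1

For a matched triple we have

$$\mathrm{TV}(L^n_T,L^n_{T'})\uparrow \mathrm{TV}(\Pi^Y_T,\Pi^Y_{T'}),\qquad \sup_{n,\mathbf x}\mathrm{BF}(\mathbf x)\le K\iff \Pi^Y_T\le K\,\Pi^Y_{T'}. \tag{4}$$

Indeed, $L_T^n$ is obtained from $\Pi^Y_T$ by a Markov kernel that does not depend on $T$. Conversely, $p_Y$ is almost surely the limit of the empirical frequencies of an infinite sample. Every event concerning that sample can be approximated, under both predictive laws at once, by events concerning finitely many observations. This gives (4).

By adding leaves, we may assume that $\tau$ has exactly $N$ leaves. Label them by a uniformly random bijection $\sigma$ onto $X$, obtaining a tree $T_\sigma$. Draw $p$ from $\Pi_{T_\sigma}$, and let $d$ be the edge lengths given by (1).

Choose a permutation $g$ of the leaves of $\tau$ with $g\iota'=\iota$. Then $\sigma'=\sigma g$ is also uniform, and $\sigma'\iota'=\sigma\iota$. If $Y$ is the image of $\sigma\iota$, the triple $(T_\sigma,T_{\sigma'},Y)$ is matched. Moreover, $d^\iota$ under the labelling $\sigma$ and $d^{\iota'}$ under the labelling $\sigma'$ are the same function of $p_Y$. Apply (4) and average over $\sigma$. For random embeddings, average once more. ∎

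### A.2. Proof of Theorem 3.1

*Lower bound.* Let $\tau$ and $S$ be the caterpillars with $N$ and $m$ leaves. Let $o$ be a leaf at one end of $\tau$, and put $h(v)=d(o,v)$, with $d$ as in Lemma 2.1. The function $h$ increases strictly along the $N-2$ internal vertices. We use only embeddings that send the first leaf of $S$ to $o$. The values of $h$ at the internal vertices of the embedded tree are then fixed functions of its edge lengths.

Put $r=1+\lfloor(N-m)/k\rfloor$. Take $k$ successive disjoint blocks of $r+1$ consecutive internal vertices, followed by one more vertex if $m$ is odd. This uses $k(r-1)+m-2\le N-2$ vertices. Choosing a vertex $u_i$ and a later vertex $w_i$ in each block, together with the extra vertex if there is one, gives an embedding of $S$.

Let $\iota$ choose the two ends of each block. There are rationals $q_1,\dots,q_k$ such that

$$A=\{h(u_i)\le q_i<h(w_i)\text{ for all } i\}$$

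has positive probability under $\iota$. The event $\{d^\iota\in A\}$ is the disjoint union of $r^k$ events $\{d^{\iota'}\in A\}$, one for each way of choosing two adjacent vertices in every block. One of these has probability at most $r^{-k}\,\mathbb P(d^\iota\in A)$. Hence $K_m(\Pi)\ge r^k$.

*Upper bound.* Let $z_1,\dots,z_j$ be independent and uniform on $[a,b]$, where $j\le2N$. Let $f_j$ be the density of $y=\log\sum_i e^{z_i}$. On the region where $z_1$ is largest, change variables to $y$ and the gaps $g_i=z_1-z_i$, $i\ge2$. Then $y=z_1+\psi(g)$ with $0\le\psi\le\lambda$, and the Jacobian has absolute value one.

For given $y$, the admissible gaps lie in $[0,b-a]^{j-1}$. If $a+\lambda\le y\le b$, they include all of $[0,y-\lambda-a]^{j-1}$. Therefore

$$f_j(y)\le\frac{j}{b-a}\,\mathbf 1\{a\le y\le b+\lambda\}, \tag{5}$$

$$f_j(y)\ge\frac{j}{b-a}\Big(\frac{y-\lambda-a}{b-a}\Big)^{j-1}\quad\text{if } a+\lambda\le y\le b. \tag{6}$$

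The tree $T|Y$ has $E=2m-3$ edges. Let its edge $e$ consist of $j_e$ edges of $T$, so that $\sum_e j_e<2N$. Let $F_T(\mathbf y)$ be the joint density of the log lengths of $T|Y$. Write $C$ for the normalising constant of (2), and put $R=\max(\lambda,\max_e|y_e|)$.

If the indicator in (5) equals one for every $e$, then $b-a\ge R$. For given $w=b-a$, the admissible values of $a$ form an interval of length at most $w$. Thus

$$F_T(\mathbf y)\le C\prod_e j_e\int_R^\infty w^{-E-2}\,dw\le C\,(2N/m)^{2m}R^{-E-1},$$

where we used $\prod_e j_e\le(2N/E)^E$ and $m\le E\le2m$.

For a lower bound, put $L=8N/m$ and integrate only over $b\in[R,2R]$ and $-a\in[LR,(L+1)R]$. On this square (6) applies to every $y_e$, we have $b-a\le11NR/m$, and

$$\frac{y_e-\lambda-a}{b-a}\ge1-\frac4L=1-\frac m{2N}\ge4^{-m/(2N)}.$$

The square has area $R^2$ and $E+3=2m$, so

$$F_T(\mathbf y)\ge C\,4^{-m}(11NR/m)^{-E-3}R^2=C\,(22N/m)^{-2m}R^{-E-1}.$$

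Both bounds also hold for $T'$. Hence $F_T/F_{T'}\le(44N^2/m^2)^{2m}\le(7N/m)^{4m}$, and integrating the likelihood gives the bound on $K_m(\Pi^\ast)$.

Finally, if $4\le m\le N/2$, then $k\ge m/5$, $r\ge N/m$ and $7N/m\le(N/m)^4$. This gives the last assertion. ∎

### A.3. Proof of Proposition 3.2

We use a geometric average, the standard device for producing quasi-invariant measures. Let $Q$ be the number of matched triples. For a matched triple and a finite measure $\mu\ll\Pi_T$, let $\Lambda_{T,T',Y}\mu$ be the measure on $M_{T'}$ with density $(d\mu^Y/d\Pi^Y_{T'})(p_Y)$ with respect to $\Pi_{T'}$. It has the same mass and the same $Y$-margin as $\mu$. Define

$$\mu_{T,0}=\Pi_T,\qquad \mu_{T',i+1}=\frac1{2Q}\sum_{(T,Y)}\Lambda_{T,T',Y}\,\mu_{T,i},\qquad \mu_T=\sum_{i\ge0}\mu_{T,i},$$

where the middle sum is over the pairs for which $(T,T',Y)$ is matched.

By induction, $\mu_{T,i}$ has mass at most $2^{-i}$. So $\mu_T$ has mass in $[1,2]$ and the same null sets as $\Pi_T$. The recursion gives $\mu^Y_T\le2Q\,\mu^Y_{T'}$ for every matched triple. After normalisation, all Bayes factors between matched trees are at most $4Q$. ∎

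### A.4. Proof of Lemma 4.4

Take $t_1<\dots<t_8$ from Lemma 4.3 with $\eta=\varepsilon/300$. Let $\xi$ be an independent uniform word of length $D+1$. Let $\xi'$ be uniform among the words of that length whose longest common prefix with $\xi$ has length $t_5$. Conditionally independently, let $\zeta$ be uniform among those whose longest common prefix with $\xi$ has length $t_3$. Writing $\xi|t$ for the prefix of length $t$, set

$$v_i=\xi|t_i,\qquad v_i'=\xi'|t_i,\qquad z=\zeta|t_8.$$

Given the levels $t_i$, the law of $(\xi,\xi',\zeta)$ is invariant under exchanging $\xi$ and $\xi'$. The law of $(\xi,\zeta)$ is invariant under exchanging $\xi$ and $\zeta$. Define

$$G_{ijl}=\{d(v_i,v_j)\le d(v_j,v_l)\}\quad(1\le i<j<l\le7),$$

$$H_{jl}=\{d(z,v_j)\le d(v_j,v_l)\}\quad(4\le j<l\le7),$$

and put $I=G_{123}$ and $J=H_{45}$.

We have $\mathbb P(G_{ijl})=\mathbb E f(t_i,t_j,t_l)$ for a single function $f$ with values in $[0,1]$. So any two of these probabilities differ by at most $\eta$. If two index triples differ in only one position, the corresponding events are nested, because $v_1,\dots,v_7$ lie in order on a path. Moving through

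$$(i,j,l),\quad(1,j,l),\quad(1,2,l),\quad(1,2,3)$$

therefore gives $\mathbb P(G_{ijl}\triangle I)\le3\eta$.

Likewise, $\mathbb P(H_{jl})$ is the expectation of a single function of $(t_3,t_j,t_l,t_8)$ with values in $[0,1]$. Changing one index again gives nested events, so $\mathbb P(H_{jl}\triangle J)\le2\eta$.

Exchanging $\xi$ and $\xi'$ leaves $I$ and $J$ unchanged, so the same bounds hold for the events defined with primed vertices. Thus, outside an event of probability $2(35\cdot3+6\cdot2)\eta<\varepsilon$, every $G_{ijl}$ agrees with $I$ and every $H_{jl}$ agrees with $J$, both with and without primes.

This gives the negative signs in (i)–(iii) directly. The positive signs follow from

$$d(v_i,v_j)<d(v_1,v_j)\le d(v_j,v_l)\quad(i\ge2)\quad\text{when $I$ occurs},$$

$$d(z,v_5)\le d(v_5,v_6)<d(v_5,v_7)\quad\text{when $J$ occurs},$$

and from their primed versions.

It remains to bound $\mathbb P(J)$. The path from $z$ to $v_4$ passes through $v_3$. Hence $J$ implies both $G_{345}$ and the event

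$$W=\{d(v_3,\zeta|t_8)<d(v_3,\xi|t_8)\}.$$

Exchanging $\xi$ and $\zeta$ preserves $I$ and carries $W$ to an event disjoint from $W$. So $\mathbb P(I\cap W)\le\frac12\mathbb P(I)$, and

$$\mathbb P(J)\le\mathbb P(I\cap W)+\mathbb P(G_{345}\setminus I)\le\tfrac12\mathbb P(I)+3\eta.\qquad∎$$

### A.5. Proof of the lower bounds in Theorems 4.1 and 4.2

Fix $\varepsilon>0$ and take $D$ from Lemma 4.4. For large $N$, apply Lemma 2.1 to an arbitrary system with $\tau=B_D$. Choose the configuration independently of $d$.

*Five and six taxa.* Put $b=d(v_5,v_7)$ and $c=d(v_5,v_7')$. We define $a$ according to the value of $\mathbb P(I)$.

- If $\mathbb P(I)\ge2/3$, put $a=d(v_4,v_5)$. Then $a<\min(b,c)$ with probability at least $2/3-\varepsilon$.
- Otherwise put $a=d(z,v_5)$. Then $\mathbb P(J)\le1/3+\varepsilon$, so $a>\max(b,c)$ with probability at least $2/3-2\varepsilon$.

In both cases $(a,b,c)$ and $(a,c,b)$ have the same law, and $a$ is extreme with probability at least $1-\varepsilon$. The rest of the argument uses only comparisons among $a,b,c$. Reversing these in the second case, we may assume that

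$$r:=\mathbb P(a<\min(b,c))\ge2/3-2\varepsilon.$$

The pairs $(a,b)$ and $(b,a)$ are the internal lengths of two random embeddings of the five-leaf tree. Hence

$$\Delta_5(\Pi)\ge\mathbb P(a<b)-\mathbb P(b<a)\ge2r-1\ge1/3-4\varepsilon.$$

Similarly, $(a,b,c)$ and $(b,a,c)$ come from two embeddings of the six-leaf tree whose three internal edges meet at a vertex. Put $q=\mathbb P(a>\max(b,c))$ and

$$A=\{(y_1,y_2,y_3):\ y_1<\min(y_2,y_3)\ \text{ or }\ y_1>y_2\ge y_3\}.$$

By the symmetry of $b$ and $c$, we have $\mathbb P((a,b,c)\in A)\ge r+q/2$. If $a$ is extreme and $(b,a,c)\in A$, then necessarily $b<c<a$. So $\mathbb P((b,a,c)\in A)\le q/2+\varepsilon$, and

$$\Delta_6(\Pi)\ge r-\varepsilon\ge2/3-3\varepsilon.$$

*Seven or more taxa.* Embed the seven-leaf caterpillar along $v_3,v_4,v_5,v_6,v_7$ and along $v_7',v_6',v_5,v_6,v_7$. By Lemma 4.4, with probability at least $1-\varepsilon$ its internal lengths are strictly monotone in the first embedding and not in the second. Hence $\Delta_7(\Pi)\ge1-2\varepsilon$.

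For $m>7$, enlarge $\tau$ by replacing every leaf of $B_D$ with a copy of one fixed rooted binary tree with $m-6$ leaves. In each embedding, use the whole copy for the first leaf of the caterpillar and one leaf of the copy for each of the others. This gives two embeddings of the same $m$-leaf tree. The same event shows that $\Delta_m(\Pi)\ge1-2\varepsilon$ for large $N$.

*Theorem 4.2(a).* Fix $D$ for $\varepsilon=1/6$ and put

$$k=\Big\lfloor\frac{\log_2(N-1)}{D+1}\Big\rfloor.$$

Apply Lemma 2.1 to $\tau=B_{k(D+1)-1}$, which has at most $N$ leaves. Take $k$ independent copies of the configuration of Lemma 4.4, with words $\xi_1,\dots,\xi_k$. Place the $i$th copy in $\tau$ by prefixing its vertices with $\xi_1\cdots\xi_{i-1}$.

The vertices $v_4,v_5,v_7,v_7'$ of all the copies define a random embedding $\iota$ of a fixed tree $S$ with $4k+2$ leaves. This tree has a spine of $3k$ vertices. Those in positions $2,5,\dots,3k-1$ each carry a subtree with two leaves. The others carry one leaf, and there is an additional leaf at each end. So $S$ has an automorphism that reverses the spine. Let $\iota'$ be $\iota$ composed with this automorphism.

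Let $a_i,b_i,c_i$ be the distances from $v_5$ to $v_4,v_7,v_7'$ in the $i$th copy. With extremeness taken within each triple, put

$$\varphi_i=\mathbf 1\{a_i\text{ is extreme}\}-\mathbf 1\{b_i\text{ is extreme}\},\qquad\Phi=\sum_{i=1}^k\varphi_i.$$

Then $\Phi$ is a function of the edge lengths of $S$, and it changes sign when the spine is reversed.

Condition on $d$ and on the first $i-1$ copies, including their words. Lemma 4.4 applies to the fixed lengths below $\xi_1\cdots\xi_{i-1}$, so $a_i$ is extreme with conditional probability at least $5/6$. The lengths $b_i$ and $c_i$ are equally likely to be extreme, and at most two of the three lengths are extreme. So $b_i$ is extreme with conditional probability at most $7/12$. The conditional mean of $\varphi_i$ is therefore at least $1/4$.

Since $\varphi_i\in[-1,1]$, the Azuma–Hoeffding inequality gives $\mathbb P(\Phi\le0)\le e^{-k/32}$. Applying Lemma 2.1 to $\iota$ and $\iota'$, we obtain

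$$\Delta_{4k+2}(\Pi)\ge\mathbb P(\Phi>0)-\mathbb P(\Phi<0)\ge1-2e^{-k/32}.$$

For $c=1/(64(D+1))$ and large $N$, the right side exceeds $1-N^{-2c}$. Now use (4), and then (3) with $K=N^c$. ∎

### A.6. Proof of the upper bounds in Theorems 4.1 and 4.2, and of Propositions 2.2(b) and 4.5

A *ranking* of a tree is a linear order on its internal edges. Each internal edge of $T|Y$ is a path of internal edges of $T$. Comparing these paths by their highest-ranked edges gives the *induced ranking* of $T|Y$. We first show that there are priors that reveal almost nothing beyond this ranking.

**Lemma A.1.** *Suppose that each tree $T$ on $X$ is given a random ranking, and let $\nu_{T,Y}$ be the law of the induced ranking. For every $\gamma>0$ there are a system $\Pi$ and Markov kernels $Q_S$ such that*

$$\mathrm{TV}\big(\Pi^Y_T,\ \nu_{T,Y}\,Q_{T|Y}\big)\le\gamma\quad\text{for all $T$ and all $Y$ with $|Y|\ge3$}.$$

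*Proof.* Take $t_1<\dots<t_{N-3}\le D$ from Lemma 4.3 with $\eta=\gamma/2$, independently of the ranking. We may assume $\gamma<1$. Put $\rho=\gamma/(8N)$, and let the variables $U_e$ be independent and uniform on $[1,2]$. Give a pendant edge $e$ the branch length $U_e$. Give the internal edge $e$ of rank $i$ the branch length $\rho^{D+1-t_i}U_e$. Let $Q_S$ apply the same recipe to a ranking of $S$, using $t_1,\dots,t_{m-3}$, and return the resulting leaf distribution.

Each edge of $T|Y$ contains a unique edge $e$ of $T$ with the largest scale factor. Its length is that factor times $U_e+s_e$, where $0\le s_e\le2\rho j_e$ and $j_e$ is the number of edges in the path. Condition on everything except these dominant variables $U_e$. The shifts $s_e$ are then fixed, and removing them changes the joint law by at most $\sum_e2\rho j_e\le\gamma/2$ in total variation.

Given the ranking of $T$, the remaining scale factors are determined by the induced ranking and a fixed subsequence of $t$ of length $m-3$. Replacing that subsequence by $(t_1,\dots,t_{m-3})$ costs at most $\gamma/2$. ∎

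For every matched triple and every $n$, the lemma gives

$$\mathrm{TV}(L^n_T,L^n_{T'})\le \mathrm{TV}(\nu_{T,Y},\nu_{T',Y})+2\gamma. \tag{7}$$

If $m\le4$ there is only one possible ranking, so $\inf_\Pi\Delta_m(\Pi)=0$.

*Proposition 2.2(b).* The case $m=N$ is trivial, so only $N=6$, $m=5$ remains. Rank a caterpillar along its spine, in a uniformly random direction. Rank the other six-leaf shape uniformly at random. Every induced ranking on five taxa is then uniform, and (7) applies.

*The optimal rankings.* For a tree $T$ and an edge $e$, define a law $\nu_T^e$ on rankings as follows.

1. Root $T$ at the midpoint of $e$, treating the two halves as separate edges.
2. At the root and at each internal vertex, toss a fair coin to decide which child is visited first.
3. List the edges in the order in which depth-first search first traverses them.
4. With probability $2/3$ let the ranks increase along this list, and with probability $1/3$ let them decrease.
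5. Give $e$ the higher rank of its two halves, and discard the pendant edges.

Let $S=T|Y$. In the subtree of $T$ spanned by $Y$, the point nearest to the root is either the root itself or a vertex of degree two. It therefore lies inside an edge $f$ of $S$.

We claim that $\nu_T^e$ induces $\nu^f_S$. Root $S$ at that point, and consider the paths in $T$ that form two edges of the rooted tree. If one path lies above the other, all its edges are listed first. Otherwise the paths descend from different children of a vertex of the rooted tree $S$, and the coin at that vertex decides which path is listed first in its entirety. The paths thus appear in a depth-first order of $S$ with independent fair coins. This proves the claim.

*Proposition 4.5.* Always take $e$ to be the pendant edge of $o$. If $o\in Y$, then $f$ is the pendant edge of $o$ in $S$. Hence $\nu_{T,Y}=\nu_{T',Y}$, and (7) applies.

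*Theorem 4.2(b).* From now on choose $e$ uniformly among the $2N-3$ edges of $T$. Then $\nu_{T,Y}$ is a mixture of the laws $\nu^f_S$, in which every edge $f$ has weight at least $1/(2N)$. So $\nu_{T,Y}\le2N\nu_{T',Y}$. By Lemma A.1, every event $A$ satisfies

$$L^n_T(A)\le2N\,L^n_{T'}(A)+(2N+1)\gamma.$$

For $A=\{\mathrm{BF}>4N\}$, the first term on the right is at most $\frac12L^n_T(A)$. Hence $L^n_T(A)\le(4N+2)\gamma$, and $\gamma$ is arbitrary.

*Theorem 4.1.* By (7) and convexity, it suffices to show that any two of the laws $\nu_S^f$ are within $1/3$ when $m=5$, and within $2/3$ when $m=6$. Write $\prec$ for the ranking.

Let $S$ have five leaves and internal edges $e_1,e_2$. Then $\mathbb P(e_1\prec e_2)$ equals $2/3$ if $f$ is a pendant edge at the outer end of $e_1$. It equals $1/3$ if $f=e_1$, since the ranks must increase and the outer half of $e_1$ must be visited first. It equals $1/2$ if $f$ is the middle pendant edge. The remaining positions are mirror images. All values lie in $[1/3,2/3]$, as required.

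Let $S$ be the six-leaf caterpillar with internal edges $e_1,e_2,e_3$. Up to reflection, the two monotone rankings have the following probabilities.

| Position of $f$ | $e_1\prec e_2\prec e_3$ | $e_3\prec e_2\prec e_1$ |
|---|---|---|
| pendant, at the outer end of $e_1$ | $2/3$ | $1/3$ |
| $e_1$ | $1/3$ | $1/3$ |
| pendant, between $e_1$ and $e_2$ | $1/3$ | $1/6$ |
| $e_2$ | $1/3$ | $1/3$ |

Every entry is at least $1/6$. Any two of the laws therefore share mass at least $1/3$, and are within $2/3$.

Finally, let $S$ have six leaves and three internal edges meeting at a vertex. The edge $f$ is either some internal edge $e_i$ or a pendant edge at its outer end. In these two cases $e_i$ is ranked lowest with probability $1/3$ and $2/3$ respectively, and otherwise it is ranked highest. The other two internal edges are ordered by an independent fair coin.

So each of the four rankings in which $e_i$ is lowest or highest has probability at least $1/6$. Any two sets of four among the six rankings have at least two members in common. Again any two of the laws share mass at least $1/3$, and are within $2/3$. ∎

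## References

Bryant, D., Francis, A. and Steel, M. (2017). Can we "future-proof" consensus trees? *Systematic Biology* 66, 611–619.

DeGroot, M. H. (1970). *Optimal Statistical Decisions*. McGraw-Hill.

Gravin, N., Sun, E. and Tang, Z. G. (2023). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. *Proceedings of FOCS 2023*. Numbering as in arXiv:2204.01418.

Heckerman, D., Geiger, D. and Chickering, D. M. (1995). Learning Bayesian networks: the combination of knowledge and statistical data. *Machine Learning* 20, 197–243.

Lake, J. A. (1994). Reconstructing evolutionary trees from DNA and protein sequences: paralinear distances. *Proceedings of the National Academy of Sciences* 91, 1455–1459.

Lemmon, A. R., Brown, J. M., Stanger-Hall, K. and Lemmon, E. M. (2009). The effect of ambiguous data on phylogenetic estimates obtained by maximum likelihood and Bayesian inference. *Systematic Biology* 58, 130–145.

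Sanderson, M. J., McMahon, M. M. and Steel, M. (2011). Terraces in phylogenetic tree space. *Science* 333, 448–450.

Sanderson, M. J., McMahon, M. M., Stamatakis, A., Zwickl, D. J. and Steel, M. (2015). Impacts of terraces on phylogenetic inference. *Systematic Biology* 64, 709–726. arXiv:1410.8071.

Steel, M. (1994). Recovering a tree from the leaf colourations it generates under a Markov model. *Applied Mathematics Letters* 7, 19–23.

Steel, M. (2012). Root location in random trees: a polarity property of all sampling consistent phylogenetic models except one. arXiv:1203.5835.

Steel, M. and Velasco, J. D. (2014). Axiomatic opportunities and obstacles for inferring a species tree from gene trees. *Systematic Biology* 63, 772–778.

Zucker, A. (2014). Amenability and unique ergodicity of automorphism groups of Fraïssé structures. *Fundamenta Mathematicae* 226. arXiv:1304.2839.

Zwiernik, P. and Smith, J. Q. (2012). The dependence of routine Bayesian model selection methods on irrelevant alternatives. arXiv:1208.3553.
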